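# Quasiconvex Minimization on a Rayless Union of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Aussel and Ye (J. Optim. Theory Appl. 139:1–16, 2008) studied local minimizers of a lower semicontinuous quasiconvex function on a locally finite union of closed convex sets whose overlaps lie in a weakly compact subset of the union. We weaken both conditions on the union. Suppose that the function has a nonempty bounded set of minimizers on each piece. We prove that a local minimizer exists if the intersection graph of the pieces has no ray and the union is locally finite up to compact subsets covered by fewer than continuum many pieces. In finite dimension, the second condition holds for every closed union of fewer than continuum many pieces, so no local finiteness is needed. This finite-dimensional statement fails in every infinite-dimensional Banach space, and every connected graph with a ray is the intersection graph of a counterexample. The proof rests on an extension of Sierpiński's theorem on continua. We also correct the overlap hypothesis of Aussel and Ye, and give applications to disjunctive and bilevel programming.

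**Keywords** Quasiconvex programming · Local minimizers · Nonconvex constraint set · Rayless graphs · Continua

## 1 Introduction

We are concerned with the disjunctive problem

$$
(\mathrm{P_C})\qquad \min\ f(x),\quad \text{s.t.}\quad x\in C=\bigcup_{\alpha\in A}C_\alpha ,
$$

where $f$ is a lower semicontinuous quasiconvex function on a Banach space $X$ and the *pieces* $C_\alpha$ are closed and convex. When $A$ is infinite, $f$ may attain its minimum on every piece and still have no local minimizer on $C$. A minimizer on one piece can be undercut by another piece that contains it, or by infinitely many pieces that accumulate at it.

A convex constraint set was treated in Aussel–Hadjisavvas [2], and the conical constraint sets arising from equilibrium constraints in Aussel–Ye [3]. The closest earlier result is Aussel–Ye [4, Theorem 3.1]. Besides coercivity on each piece, it asks that the union be locally finite and that the pieces overlap only inside a weakly compact subset of $C$. The formulation of the last hypothesis in [4] needs a correction (Example 3.1), and our comparisons refer to the corrected statement. The later existence results known to us, obtained by asymptotic analysis [1, 8] or for semialgebraic data [9], concern global minimizers. They do not cover the present setting, where $f$ may be unbounded below on $C$.

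Our aim is to weaken both structural hypotheses of [4]. We assume that $f$ has a nonempty bounded set of minimizers on each piece.

- The overlaps need not be compact, or even bounded. It is enough that, below some level of $f$, there is no infinite sequence of distinct pieces each meeting the next.
- Local finiteness is required only up to compact subsets of $C$ covered by fewer than continuum many pieces. For a closed union of fewer than continuum many pieces in $\mathbb R^n$, this is no restriction.

When pieces accumulate, descending from one piece to the next need not end at a local minimizer. We use instead the following fact: if a continuum has a countable closed cover whose intersection graph has no ray, then that graph is connected. For disjoint covers this is Sierpiński's theorem [13]. Dijkstra [6] extended that theorem in another direction, by bounding the dimension of the pairwise intersections. We have not found the version used here in the literature.

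Section 2 contains the definitions and the topological tools. Section 3 proves the existence theorem and shows that its hypotheses cannot be dropped. Section 4 treats disjunctive and bilevel problems.

## 2 Preliminaries and Definitions

Throughout, $X$ is a real Banach space, $B(x,\rho)$ and $\overline B(x,\rho)$ are its open and closed balls, and $\mathfrak c$ is the cardinality of $\mathbb R$. Topological terms in $X$ refer to the norm unless stated otherwise. For $f:X\to\mathbb R\cup\{+\infty\}$ we write $S_t(f)=\{x:f(x)\le t\}$. Thus $f$ is lower semicontinuous and quasiconvex exactly when all the sets $S_t(f)$ are closed and convex.

**Definition 2.1** A union $C=\bigcup_{\alpha\in A}C_\alpha$ of closed convex sets is *almost locally finite* if, for every $x\in C$, there are $\rho_x>0$, a finite set $A_x\subset A$ and a compact set $Q_x\subset C$ such that $Q_x$ is covered by fewer than $\mathfrak c$ pieces and

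$$
B(x,\rho_x)\cap C\subset Q_x\cup\bigcup_{\alpha\in A_x}C_\alpha . \tag{1}
$$

As in [4, Lemma 2.1], after decreasing $\rho_x$ we may assume that $x\in C_\alpha$ for all $\alpha\in A_x$, since the pieces are closed.

**Remark 2.1**

(a) The locally finite unions of [4] are those for which one can always take $Q_x=\emptyset$.

(b) If $\dim X<\infty$, $C$ is closed and $\operatorname{card}A<\mathfrak c$, then the union is almost locally finite. Take $\rho_x=1$, $A_x=\emptyset$ and $Q_x=C\cap\overline B(x,1)$.

**Definition 2.2** Given a family of sets $\{F_\alpha\}$ and a set $Y$, the *intersection graph* $G(Y)$ has as vertices the indices $\alpha$ with $F_\alpha\cap Y\ne\emptyset$. Distinct vertices $\alpha,\beta$ are adjacent if $F_\alpha\cap F_\beta\cap Y\neq\emptyset$. A *ray* is an infinite sequence of distinct vertices, each adjacent to the next. A graph with no ray is *rayless*.

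A rayless graph may have vertices of infinite degree and arbitrarily long finite paths. We identify the components of a graph with their vertex sets. If $Y'\subset Y$, then $G(Y')$ is a subgraph of $G(Y)$, so each component of $G(Y')$ lies in a component of $G(Y)$.

Raylessness will be used through the next lemma. Its proof is a standard argument of infinite graph theory, close to the one behind Schmidt's rank [12]; see also [5, Chap. 8].

**Lemma 2.1** *Let $\mathcal H$ be a nonempty collection of nonempty connected sets of vertices of a rayless graph. Then there are $H\in\mathcal H$ and $v\in H$ such that every member of $\mathcal H$ contained in $H$ contains $v$.*

*Proof* Otherwise, $H\setminus\{v\}$ contains a member of $\mathcal H$ for every $H\in\mathcal H$ and every vertex $v$. Choose $K_0\in\mathcal H$ and $v_0\in K_0$. Suppose that $K_n$ is connected and contains a member of $\mathcal H$, and that $v_n\in K_n$. Then some component $K_{n+1}$ of the graph induced on $K_n\setminus\{v_n\}$ contains a member of $\mathcal H$. Since $K_n$ is connected, $v_n$ has a neighbor $v_{n+1}\in K_{n+1}$. The vertices $v_n$ form a ray, a contradiction. □

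A *continuum* is a nonempty compact connected Hausdorff space. We use three classical facts [7, Sect. 6.1].

- **(T1)** If $N$ is a nonempty closed proper subset of a continuum $P$, then every component of $N$ meets the boundary of $N$ in $P$.
- **(T2)** In a compact Hausdorff space, the component of a point is the intersection of the clopen sets containing it.
- **(T3)** In a Hausdorff space, the intersection of a chain of continua is a continuum.

We say that a space is *locally countably covered* by a family of sets if each point has a neighborhood covered by countably many of them.

**Lemma 2.2** *Let $Q$ be a compact Hausdorff space, $E\subset Q$ a closed set, and $O=Q\setminus E$. Let $O$ be locally countably covered by a family $\{F_\alpha\}$ of relatively closed subsets of $O$. Assume that $G(O)$ is rayless and that $G(P)$ is connected for every continuum $P\subset O$. Let $\Gamma$ be a component of $G(O)$ such that $F_\alpha$ is compact for all $\alpha\in\Gamma$. Then no continuum in $Q$ meets both $E$ and $\bigcup_{\alpha\in\Gamma}F_\alpha$.*

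*Proof* Suppose the contrary. Let $\mathcal H$ consist of the subsets of $\Gamma$ that are components of $G(P)$ for some continuum $P\subset Q$ meeting $E$. Then $\mathcal H\ne\emptyset$. Take $H$ and $v$ from Lemma 2.1, and let $P_0$ be a continuum meeting $E$ such that $H$ is a component of $G(P_0)$.

The sets $E$ and $F_v$ are closed in $Q$, and $P_0$ meets both. By (T3), compactness and Zorn's lemma, there is a continuum $P\subset P_0$ that is minimal among the continua meeting both.

Fix $x\in P\cap F_v$, and let $D$ be the union of all continua in $P\setminus E$ that contain $x$. We claim that $D$ is dense in $P$. Since $\operatorname{cl}D$ is a continuum containing $x$, it suffices by minimality to show that it meets $E$. If it does not, choose an open set $V\supset E$ with $\operatorname{cl}V\cap\operatorname{cl}D=\emptyset$. The component of $x$ in $P\setminus V$ is contained in $D$, and by (T1) it meets $\operatorname{cl}V$. This contradiction proves the claim.

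The space $P\setminus E$ is nonempty, locally compact and locally countably covered. By Baire's theorem, some $F_w$ contains a nonempty open subset $W$ of $P$. As $D$ meets $W$, some continuum $P'\subset P\setminus E$ meets both $F_v$ and $F_w$. The graph $G(P')$ is a connected subgraph of $G(P_0)$, so $w\in H$. In particular, $F_w$ is compact.

Let $P''$ be the component in $P\setminus W$ of a point of $P\cap E$. By (T1), $P''$ meets $\operatorname{cl}W\subset F_w$. The component of $w$ in $G(P'')$ is therefore a member of $\mathcal H$ contained in $H$, and so it contains $v$. Thus $P''$ is a proper subcontinuum of $P$ meeting both $E$ and $F_v$. This contradicts the minimality of $P$. □

We can now extend Sierpiński's theorem. The last step of the proof, with nested continua, is the classical one.

**Proposition 2.1** *Let $\{F_\alpha\}$ be a family of closed subsets of a continuum $P$, countably many of which cover $P$. If $G(P)$ is rayless, then it is connected.*

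*Proof* Call a subcontinuum $P'$ *bad* if $G(P')$ is disconnected. We first show that, for every index $\alpha$, each bad continuum $P'$ contains a bad continuum disjoint from $F_\alpha$.

We may assume that $E=P'\cap F_\alpha$ is nonempty. Suppose that $O=P'\setminus E$ contains no bad continuum. Let $\Gamma$ be a component of $G(P')$ that does not contain $\alpha$. For $\beta\in\Gamma$, the set $F_\beta\cap P'$ is compact and disjoint from $E$. Hence $\Gamma$ is also a component of $G(O)$. Lemma 2.2, applied to $Q=P'$ and the sets $F_\beta\cap O$, says that $P'$ cannot meet both $E$ and $\bigcup_{\beta\in\Gamma}F_\beta$. This is absurd.

Now let $F_{\alpha_1},F_{\alpha_2},\dots$ cover $P$. If $P$ were bad, we would obtain continua $P\supset P_1\supset P_2\supset\cdots$ with $P_n\cap F_{\alpha_n}=\emptyset$. A point of $\bigcap_nP_n$ would not be covered. □

**Proposition 2.2** *Let $O$ be a locally compact Hausdorff space, locally countably covered by closed subsets $F_\alpha$, with $G(O)$ rayless. Let $\Gamma$ be a component of $G(O)$ such that $F_\alpha$ is compact for all $\alpha\in\Gamma$. Then every $x\in\bigcup_{\alpha\in\Gamma}F_\alpha$ lies in a compact open subset of $O$.*

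*Proof* Each continuum $P\subset O$ is covered by countably many $F_\alpha$, so $G(P)$ is connected by Proposition 2.1. Let $Q=O\cup\{\infty\}$ be the one-point compactification, with $\infty$ isolated if $O$ is compact. By Lemma 2.2 with $E=\{\infty\}$, the component of $x$ in $Q$ does not contain $\infty$. By (T2), some clopen subset of $Q$ contains $x$ but not $\infty$. □

For convex sets, countability follows from a weaker assumption. We use Silver's theorem [14]: a Borel equivalence relation on a Polish space has either countably many or $\mathfrak c$ classes.

**Proposition 2.3** *Let a compact set $Q\subset X$ be the union of fewer than $\mathfrak c$ closed convex sets $F_\alpha$. If $G(Q)$ is rayless, then countably many of these sets cover $Q$.*

*Proof* *Step 1: $G(I)$ is connected for every segment $I\subset Q$.* Each nonempty set $F_\alpha\cap I$ is a closed subsegment. Remove the endpoints of each, and let $I_0$ be the union of the resulting open subsegments. By the Lindelöf property, $I_0$ is covered by countably many $F_\alpha$. The closed set $I\setminus I_0$ consists of endpoints, so it has fewer than $\mathfrak c$ points. It is therefore countable, by the Cantor–Bendixson theorem. Proposition 2.1 now applies to $I$.

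*Step 2: $G(Q\cap V)$ has countably many components for every open ball $V$.* Call two points of the Polish space $Q\cap V$ equivalent if a polygonal path in $Q\cap V$ joins them. By convexity and Step 1, the classes are exactly the sets

$$
W(V,H)=V\cap\bigcup_{\alpha\in H}F_\alpha,\qquad H \text{ a component of } G(Q\cap V).
$$

So there are fewer than $\mathfrak c$ classes. Let $V_k$ be closed balls, concentric with $V$, whose radii increase strictly to that of $V$. The pairs joined by a path of at most $k$ segments in $Q\cap V_k$ form a compact set. The relation is the union of these sets, hence Borel. Silver's theorem gives the assertion.

*Step 3.* Call a subset of $Q$ *large* if no countable subfamily covers it, and suppose that $Q$ is large. Let $\mathcal H$ consist of the components $H$ of the graphs $G(Q\cap V)$, with $V$ an open ball, for which $W(V,H)$ is large. Step 2, applied to a ball containing $Q$, shows that $\mathcal H\ne\emptyset$. Take $H$ and $v$ from Lemma 2.1, let $V$ be a corresponding ball, and put $W=W(V,H)$.

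The set $W\setminus F_v$ is large and Lindelöf. Hence there is an open ball $V'\subset V\setminus F_v$ such that $W\cap V'$ is large. By Step 2, $W\cap W(V',H')$ is large for some component $H'$ of $G(Q\cap V')$. Then $H'\in\mathcal H$, and $H'\subset H$ because $W(V',H')$ meets $W$. But $v\notin H'$, a contradiction. □

Convexity matters here. It is consistent with the usual axioms of set theory that the Cantor set is a union of $\aleph_1<\mathfrak c$ disjoint nonempty closed sets [11].

## 3 Main Existence Result

A *local minimizer* of $f$ on $C$ is a point $\bar x\in C$ such that $f(\bar x)\le f(x)$ for all $x\in C$ near $\bar x$.

**Theorem 3.1** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasiconvex, and let $C$ be an almost locally finite union of closed convex sets $C_\alpha$. Let $\inf_Cf<\lambda\le+\infty$ and $L=\{x\in C:f(x)<\lambda\}$. Assume that:*

(a) *For every piece that meets $L$, the set $\arg\min_{C_\alpha}f$ is nonempty and bounded.*

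(b) *There is no sequence $(\alpha_n)$ such that the sets $C_{\alpha_n}\cap L$ are pairwise distinct and $C_{\alpha_n}\cap C_{\alpha_{n+1}}\cap L\ne\emptyset$ for all $n$.*

*Then $f$ has a local minimizer on $C$ that belongs to $L$. Moreover, the infimum of $f$ over its local minimizers equals $\inf_Cf$.*

*In particular, if $\dim X<\infty$, these conclusions hold under* (a) *and* (b) *for every closed union of fewer than $\mathfrak c$ closed convex sets.*

The following consequence is closer in form to the theorem of [4].

**Corollary 3.1** *Let $f$ be lower semicontinuous and quasiconvex, and let $C\ne\emptyset$ be an almost locally finite union of closed convex sets. Suppose that $f$ has a nonempty bounded set of minimizers on each nonempty piece. Let $K\subset C$ be weakly compact, possibly empty, and assume one of the following:*

(i) *There is no sequence of distinct indices $\alpha_n$ with $C_{\alpha_n}\cap C_{\alpha_{n+1}}\not\subset K$ for all $n$.*

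(ii) *For every $\alpha$ and every $x\in C_\alpha\setminus K$, the sets $C$ and $C_\alpha$ coincide near $x$.*

*Then $f$ has a local minimizer on $C$.*

*Proof* Since $f$ is weakly lower semicontinuous, it attains its minimum $\lambda$ on $K$ when $K\neq\emptyset$. Put $\lambda=+\infty$ when $K=\emptyset$. If $\lambda=\inf_Cf$, then $f$ has a global minimizer on $C$. Otherwise $L$ is nonempty and disjoint from $K$, so (i) implies (b). Under (ii), the sets $C_\alpha\cap L$ are convex, and both closed and open in $L$. Any two of them are thus equal or disjoint, and (b) holds again. Apply Theorem 3.1. □

**Example 3.1** In [4, Theorem 3.1], overlaps are measured by a *local mapping*. This assigns to each $x\in C$ a finite set $A_x$ of indices of pieces that contain $x$ and whose union coincides with $C$ near $x$. The hypothesis is that, for some local mapping, $\{x:\operatorname{card}A_x>1\}$ lies in a weakly compact set $K\subset C$.

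This is not sufficient. Take $C=\mathbb R$, $C_k=[k,k+2]$ for $k\in\mathbb Z$, and $f(x)=x$. Every $x$ is interior to some $C_k$, so we can choose $A_x=\{k\}$. The pieces are compact and $\{x:\operatorname{card}A_x>1\}$ is empty, yet $f$ has no local minimizer.

The proof in [4] uses that $A_x=\{\alpha\}$ when $x\notin K$ minimizes $f$ on $C_\alpha$. It is valid if, for $x\notin K$, the set $A_x$ is required to list all the pieces containing $x$.

**Remark 3.1** With this correction, the local existence statement of [4] is a special case of Corollary 3.1, under either (i) or (ii). Indeed, each of the two coercivity hypotheses of [4] gives a minimizer on every nonempty piece, as shown there, and confines the minimizers on that piece to a ball.

**Example 3.2** Let $\Theta=\{0\}\cup\{k+1/j:k\ge0,\ j\ge1\}$, with $k,j$ integers. Let $C\subset\mathbb R^2$ be the union of the line $\mathbb R\times\{0\}$ and the segments $\{t\}\times[-2t-1,0]$, $t\in\Theta$. Put $f(x,y)=|x|+y$. The set $C$ is closed and the intersection graph is a star, so Theorem 3.1 applies.

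Here $f$ is unbounded below on $C$ and the overlaps form an unbounded set. Moreover, $C$ is not locally starshaped at $(1,-1)$. By [4, Proposition 2.2], it has no representation as a locally finite union of closed convex sets.

The proof of Theorem 3.1 starts by locating a level at which a whole component of the graph consists of minimizers.

**Lemma 3.1** *Let $L=\{x\in C:f(x)<\lambda\}$ be nonempty and be the union of nonempty sets $F_\alpha$, on each of which $f$ attains its infimum $m_\alpha$. Put $Z_t=\{x\in C:f(x)\le t\}$. If $G(L)$ is rayless, then there are a real $\mu<\lambda$ and a component $\Gamma$ of $G(Z_\mu)$ such that $m_\alpha=\mu$ for all $\alpha\in\Gamma$.*

*Proof* Apply Lemma 2.1 to the collection of all components of the graphs $G(Z_t)$, $t<\lambda$. We obtain a component $H$ of some $G(Z_t)$ and a vertex $v\in H$. Put $\mu=m_v\le t$, and let $\Gamma\subset H$ be the component of $v$ in $G(Z_\mu)$.

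If $\beta\in\Gamma$, then $m_\beta\le\mu$. The component of $\beta$ in $G(Z_{m_\beta})$ is contained in $H$, so it contains $v$. Hence $\mu=m_v\le m_\beta$. □

*Proof of Theorem 3.1* Keep one index for each distinct nonempty set $F_\alpha=C_\alpha\cap L$. All graphs below refer to this family. By (b), $G(L)$ is rayless. Take $\mu$ and $\Gamma$ from Lemma 3.1, and put $Z=C\cap S_\mu(f)\subset L$. For $\alpha\in\Gamma$, the set

$$
M_\alpha=F_\alpha\cap Z=\arg\min_{C_\alpha}f
$$

is nonempty, closed, convex and bounded. Let $M=\bigcup_{\alpha\in\Gamma}M_\alpha$. Suppose, for a contradiction, that $L$ contains no local minimizer of $f$ on $C$.

*Step 1: $Z$ is compact near each point of $M$.* Fix $x\in M$, and take $\rho_x,A_x,Q_x$ as in (1), with $x\in C_\beta$ for all $\beta\in A_x$. For such $\beta$, the set $C_\beta\cap L$ equals some $F_\alpha$ containing $x$. Then $\alpha\in\Gamma$, so $f\ge\mu$ on $C_\beta$. By (1), every point of $B(x,\rho_x)\cap C$ at which $f<\mu$ belongs to $Q_x$.

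A point of $B(x,\rho_x)\cap C$ at which $f=\mu$ is not a local minimizer. It is therefore a limit of points of $B(x,\rho_x)\cap C$ at which $f<\mu$, and it also belongs to $Q_x$. Since $Q_x\subset C$, the set

$$
N_x:=Z\cap\overline B(x,\rho_x/2)=Q_x\cap S_\mu(f)\cap\overline B(x,\rho_x/2)
$$

is compact. It is the union of fewer than $\mathfrak c$ of the closed convex sets

$$
F_\alpha\cap N_x=C_\alpha\cap S_\mu(f)\cap\overline B(x,\rho_x/2).
$$

By Proposition 2.3, countably many of them cover $N_x$.

*Step 2: $M_\alpha$ is compact for $\alpha\in\Gamma$.* Choose $x\in M_\alpha$. Since $M_\alpha$ is convex and bounded, the closed set $x+\varepsilon(M_\alpha-x)$ is contained in $N_x$ for small $\varepsilon>0$. Hence it is compact, and so is $M_\alpha$.

*Step 3: conclusion.* Put

$$
O=Z\cap\bigcup_{x\in M}B(x,\rho_x/2).
$$

By Step 1, $O$ is locally compact and locally countably covered by the relatively closed sets $F_\alpha\cap O$. Since $M\subset O\subset Z$, the set $\Gamma$ is a component of $G(O)$, and $F_\alpha\cap O=M_\alpha$ is compact for $\alpha\in\Gamma$. Proposition 2.2 gives a nonempty compact set $U$ that is open in $O$, hence in $Z$.

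Write $U=Z\cap\Omega$ with $\Omega$ open in $X$, and let $\bar x$ minimize $f$ on $U$. Each $y\in C\cap\Omega$ either belongs to $U$ or satisfies $f(y)>\mu\ge f(\bar x)$. Thus $\bar x\in L$ is a local minimizer on $C$, a contradiction.

Finally, (a) and (b) remain true when $\lambda$ is replaced by any smaller number above $\inf_Cf$. This proves the assertion on the infimum. The finite-dimensional assertion follows from Remark 2.1(b). □

For countable unions, the same method gives a version without convexity.

**Theorem 3.2** *Let a locally compact Hausdorff space $C$ be a countable union of closed sets $C_\alpha$, and let $f:C\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Take $\lambda$ and $L$ as in Theorem 3.1. Assume* (b), *and assume that $\arg\min_{C_\alpha}f$ is nonempty and compact whenever $C_\alpha$ meets $L$. Then $L$ contains a local minimizer of $f$.*

*Proof* Define $F_\alpha,\mu,\Gamma$ and $Z$ as above; Lemma 3.1 uses no linear structure. The set $Z$ is closed, hence locally compact, and $F_\alpha\cap Z$ is compact for $\alpha\in\Gamma$. Apply Proposition 2.2 to $O=Z$, and conclude as in Step 3. □

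**Remark 3.2** Theorem 3.2 applies to the weak topology. Let $X$ be reflexive, $A$ countable and $C$ weakly closed. Suppose that $\|x\|\le\langle x^*,x\rangle+c$ on $C$ for some $x^*\in X^*$ and $c\in\mathbb R$. The sets $C\cap\{x^*\le t\}$ are weakly compact, so $C$ is weakly locally compact. For such $C$, Theorem 3.1 holds without almost local finiteness, and it yields a local minimizer even for the weak topology.

We now show that the hypotheses of Theorem 3.1 cannot be dropped. The first result says that, among connected graphs, the rayless ones are exactly those that guarantee a local minimizer.

**Proposition 3.1** *Let $G$ be a connected graph containing a ray. Then there are a Banach space, a locally finite family of distinct bounded closed convex sets with intersection graph $G$, and a continuous linear functional that has exactly one minimizer on each piece and no local minimizer on their union.*

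*Proof* Let $\mathcal E$ be the set of edges, and let $r_0,r_1,\dots$ be a ray. Put $h(r_k)=-k$ and $r_k^+=r_{k+1}$. For a vertex $v$ off the ray, let $h(v)$ be its distance to the ray, and let $v^+$ be a neighbor closer to the ray. In all cases $h(v^+)<h(v)$, so the edges $e(v)=\{v,v^+\}$ are distinct. Put $c_{e(v)}=\arctan h(v)$, and $c_e=2$ for all other edges. Among the edges at $v$, the edge $e(v)$ is the only one of least cost.

In $\ell_1(\mathcal E)$, define $f(x)=\sum_ec_ex_e$ and

$$
C_v=\Big\{x\ge0:\ \sum_ex_e=1,\ \ x_e=0\text{ unless }v\in e\Big\}.
$$

Two pieces meet exactly when their indices are adjacent. If $x_e>0$, then a neighborhood of $x$ meets only the pieces indexed by the two ends of $e$. So the family is locally finite.

The only minimizer of $f$ on $C_v$ is the unit vector at $e(v)$; in particular, the pieces are distinct. That vector also lies in $C_{v^+}$, where it is not a minimizer. A local minimizer of a linear functional on the union must minimize it on every piece containing that point. Hence there is none. □

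The next result shows that the compact sets in Definition 2.1 cannot be replaced by weakly compact ones, already in Hilbert space.

**Theorem 3.3** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is finite dimensional.*

(ii) *Every continuous linear functional has a local minimizer on every nonempty weakly closed set that is a countable union of pairwise disjoint compact convex sets.*

*Proof* Theorem 3.1 shows that (i) implies (ii).

Let $\dim X=\infty$. Then $X$ contains a normalized basic sequence [10, Sect. 1.a]. Index it as $(u_s)_{s\in\Sigma}$, where $\Sigma$ is the set of nonempty finite sequences of positive integers. On its closed span $X_0$, the coordinate functionals $x\mapsto x_s$ are uniformly bounded. Each $x\in X_0$ has only finitely many coordinates equal to $1$.

For $s=(n_1,\dots,n_k)$, put $s^-=(n_1,\dots,n_{k-1})$. Let $b_s$ be the sum of the vectors $u_r$ over the nonempty initial segments $r$ of $s$, including $s$, and let $b_\emptyset=0$. Define

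$$
C_s=\{b_{s^-}+tu_s:\ 1/n_k\le t\le1\},\qquad C=\{0\}\cup\bigcup_{s\in\Sigma}C_s .
$$

The pieces are compact and convex. They are disjoint, since points of different pieces have different supports.

A point $x\in X_0$ belongs to $C$ if and only if:

- $x_s\in\{0\}\cup[1/n_k,1]$ for every $s=(n_1,\dots,n_k)$;
- $x_rx_s=0$ whenever neither of $r,s$ is an initial segment of the other;
- $x_s(x_r-1)=0$ whenever $r\in\Sigma$ is a proper initial segment of $s$.

Indeed, these conditions force the support of $x$ to be a chain closed under nonempty initial segments. The chain is finite, since otherwise infinitely many coordinates would equal $1$. Each condition is weakly closed, so $C$ is weakly closed.

Choose summable numbers $\delta_s>0$, and extend $f(x)=-\sum_s\delta_sx_s$ from $X_0$ to $X$ by the Hahn–Banach theorem. A point $b_{s^-}+tu_s$ of $C_s$ with $t<1$ is not a local minimizer, because $f$ decreases strictly with $t$. Every other point of $C$ is some $b_s$, possibly with $s=\emptyset$. It is the limit of the points $b_s+u_{(s,n)}/n\in C_{(s,n)}$, at which $f$ is smaller. Thus (ii) fails. □

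**Example 3.3** The remaining restrictions are needed already on the line or in the plane.

(a) *Closedness and cardinality.* Write $\mathbb Q$ or $\mathbb R$ as the union of its singletons, and take $f(x)=x$. The first union is countable but not closed. The second is closed and has exactly $\mathfrak c$ pieces. Neither contains a local minimizer.

(b) *The type of ray.* Write $[0,\infty)$ as the union of $\{0\}$ and the intervals $[k+\frac1{j+1},k+\frac1j]$, $k\ge0$, $j\ge1$. The function $f(x)=-x$ has no local minimizer. Along every ray, the pieces stay in a bounded set and their minimal values increase. So it is not enough to exclude the rays that descend or are unbounded.

(c) *Boundedness of the sets of minimizers.* For finite sequences $s$ of positive integers, of length $|s|$, define

$$
c_\emptyset=0,\quad r_\emptyset=1,\quad r_{(s,n)}=2^{-n-1}r_s,\quad c_{(s,n)}=c_s-3r_{(s,n)},
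$$

$$
C_s=\{(x,y):\ c_s\le y\le c_s+r_s,\ \ x\ge|s|-(y-c_s)/r_s\}.
$$

The intervals $(c_{(s,n)}-r_{(s,n)},\,c_{(s,n)}+r_{(s,n)}]$, $n\ge1$, partition $(c_s-r_s,c_s)$. Hence the polyhedra $C_s$ are disjoint.

Their union is closed. Indeed, if points of $C_{s_i}$ converge, then $|s_i|$ is bounded, because $x\ge|s|-1$ on $C_s$. Along a subsequence, either $s_i$ is constant, or $s_i$ begins with $(s,n_i)$ for a fixed $s$ and $n_i\to\infty$. In the second case the limit lies in $[|s|,\infty)\times\{c_s\}\subset C_s$.

This half-line is the set of minimizers of $f(x,y)=y$ on $C_s$. Each of its points $(x,c_s)$ is the limit of the lower points $(x,c_s-2^{-n}r_s)\in C_{(s,n)}$. So $f$ has no local minimizer on the union.

## 4 Applications

### 4.1 Disjunctive Programming

Let $f$, $h_i$ and $g_j$ be lower semicontinuous quasiconvex functions on $X$. Suppose that $g(x)=\min_{j\in J}g_j(x)$ is attained for every $x$, and consider

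$$
(\mathrm{DP})\qquad \min\ f(x),\quad\text{s.t.}\quad h_i(x)\le0,\ \ i=1,\dots,l,\qquad g(x)\le0 .
$$

The feasible set $C$ is the union of the closed convex sets $C_j=S_0(g_j)\cap\bigcap_iS_0(h_i)$. In [4], local finiteness is obtained from the following hypothesis:

(H) Every feasible point has a neighborhood on which all the indices attaining the minimum in $g$ belong to one finite set.

In finite dimension, with fewer than $\mathfrak c$ indices, lower semicontinuity of $g$ can take its place.

**Theorem 4.1** *Assume that $C\ne\emptyset$ and that:*

(a) *Either* (H) *holds, or $\dim X<\infty$, $\operatorname{card}J<\mathfrak c$ and $g$ is lower semicontinuous.*

(b) *The function $f$ has a nonempty bounded set of minimizers on each nonempty $C_j$.*

(c) *For some weakly compact $K\subset C$, there are no sequences of distinct indices $j_n$ and of points $x_n\in C\setminus K$ with $g_{j_n}(x_n)\le0$ and $g_{j_{n+1}}(x_n)\le0$ for all $n$.*

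*Then* (DP) *has a local solution.*

*Proof* Under (H), the feasible points near a given one lie in finitely many $C_j$, so the union is locally finite. In the other case, $C=S_0(g)\cap\bigcap_iS_0(h_i)$ is closed and Remark 2.1(b) applies. Condition (c) is condition (i) of Corollary 3.1. □

### 4.2 Bilevel Programming

Consider the problem

$$
(\mathrm{BL})\qquad \min\ f_u(x,y),\quad\text{s.t.}\quad (x,y)\in\Omega,\qquad y\in S(x):=\arg\min_{y'\in Y}\langle a(x),y'\rangle .
$$

Here $\Omega\subset\mathbb R^n\times\mathbb R^m$ is closed and convex, $a:\mathbb R^n\to\mathbb R^m$ is affine, and $Y\subset\mathbb R^m$. The existence result [4, Theorem 4.2] assumes that the graph of $S$ is a locally finite union with compactly confined overlaps. For (BL), the structure needed in Theorem 3.1 can be read from $Y$ alone.

**Theorem 4.2** *Let $f_u$ be lower semicontinuous and quasiconvex. Assume that:*

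(a) *$Y$ is closed and is a countable union of polytopes $P_i$ whose intersection graph is rayless.*

(b) *$\Omega\cap(\mathbb R^n\times P_i)$ is bounded for every $i$.*

(c) *The feasible set of* (BL) *is nonempty.*

*Then* (BL) *has a local solution.*

*Proof* The feasible set

$$
C=\{(x,y)\in\Omega:\ y\in Y,\ \ \langle a(x),y-y'\rangle\le0\ \ \forall y'\in Y\}
$$

is closed. For each nonempty face $F$ of $P_i$, including $P_i$ itself, put

$$
N_F=\{x:\langle a(x),y-y'\rangle\le0\ \ \forall y\in F,\ \forall y'\in Y\},\qquad C_{i,F}=\Omega\cap(N_F\times F).
$$

These countably many sets $C_{i,F}$ are convex, compact by (b), and contained in $C$. They also cover $C$. Indeed, if $(x,y)\in C$ and $y\in P_i$, then $F=\arg\min_{P_i}\langle a(x),\cdot\rangle$ is a face containing $y$, and $x\in N_F$.

Suppose that $(i_k,F_k)$ is a sequence of distinct indices whose consecutive pieces meet. Then $P_{i_k}$ meets $P_{i_{k+1}}$. Each value of $i_k$ occurs finitely often, because a polytope has finitely many faces. Let $k_0$ be the last position at which $i_0$ occurs, and let $k_{r+1}$ be the last position at which $i_{k_r+1}$ occurs. Then $(i_{k_r})_{r\ge0}$ is a ray, contrary to (a).

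The function $f_u$ attains its minimum on each nonempty compact piece. By Remark 2.1(b), Corollary 3.1(i) applies with $K=\emptyset$. □

## References

1. Alizadeh, M.H., Lara, F.: Existence results and KKT optimality conditions for generalized quasiconvex functions. arXiv:2602.12455 (2026)
2. Aussel, D., Hadjisavvas, N.: Adjusted sublevel sets, normal operator and quasiconvex programming. SIAM J. Optim. **16**, 358–367 (2005)
3. Aussel, D., Ye, J.J.: Quasiconvex programming with locally starshaped constraint region and applications to quasiconvex MPEC. Optimization **55**, 433–457 (2006)
4. Aussel, D., Ye, J.J.: Quasiconvex minimization on a locally finite union of convex sets. J. Optim. Theory Appl. **139**, 1–16 (2008)
5. Diestel, R.: Graph Theory, 5th edn. Springer, Berlin (2017)
6. Dijkstra, J.J.: A generalization of the Sierpiński theorem. Proc. Am. Math. Soc. **91**, 143–146 (1984)
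7. Engelking, R.: General Topology, 2nd edn. Heldermann, Berlin (1989)
8. Lara, F., Tuyen, N.V., Nghi, T.V.: Weak sharp minima at infinity and solution stability in mathematical programming via asymptotic analysis. arXiv:2410.04695 (2024)
9. Lee, J.H., Lee, G.M., Pham, T.S.: Existence theorems for optimal solutions in semi-algebraic optimization. arXiv:2308.05349 (2023)
10. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I. Springer, Berlin (1977)
11. Miller, A.W.: Covering $2^\omega$ with $\omega_1$ disjoint closed sets. In: The Kleene Symposium, pp. 415–421. North-Holland, Amsterdam (1980)
12. Schmidt, R.: Ein Ordnungsbegriff für Graphen ohne unendliche Wege mit einer Anwendung auf $n$-fach zusammenhängende Graphen. Arch. Math. **40**, 283–288 (1983)
13. Sierpiński, W.: Un théorème sur les continus. Tôhoku Math. J. **13**, 300–303 (1918)
14. Silver, J.H.: Counting the number of equivalence classes of Borel and coanalytic equivalence relations. Ann. Math. Logic **18**, 1–28 (1980)
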